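\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exam}{Example}
\newcommand{\R}{\mathbb{R}}

\title{A Linear Lower Bound on the Degree of Lagrange Multipliers for
Quartic Programming with One Inequality Quadratic Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the primal Slater condition, a quadratic program with one
inequality quadratic constraint (QP1QC) has an exact dual with a
constant multiplier. This is why a matrix pencil suffices to analyze
it. We ask what remains when the objective is quartic and the
multiplier may be any quotient of two nonnegative polynomials. We
construct Slater instances in $n$ variables for which a duality gap
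persists for all multipliers of degree at most $n/10^4$. The
constraint can be a ball or a half-space. Nonnegativity is imposed
exactly, so the bound is not caused by a sum-of-squares relaxation.
In contrast, the Finsler--Calabi theorem, whose multipliers have no
sign restriction, extends with a degree independent of $n$, and we
determine that degree. For two forms of even degree $d$ in $n\ge2$
variables with no common nontrivial real zero, the worst-case
multiplier degree needed for a positive definite combination is $d-2$
if $n=3$, or if $d=2$ and $n\ge3$. In all other cases it is $d$.
\end{abstract}

{\bf Keywords}: Quartic programming, matrix pencil, S-lemma,
Finsler--Calabi theorem, rational Lagrange multiplier, degree lower
bound.

\section{Introduction}

Minimizing a quadratic function subject to one quadratic inequality,
(QP1QC) for short, is one of the few nonconvex problems with an exact
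Lagrange dual. Hsia, Lin and Sheu \cite{HLS} analyzed it through the
pencil $A+\sigma B$ formed by its two quadratic terms. They showed
that a problem with a Slater point is bounded below exactly when its
dual is feasible \cite[Theorem 5]{HLS}. They also extended the
Finsler--Calabi theorem to pairs with a common null space
\cite[Theorem 4]{HLS}. See \cite{PT,Uhlig} for surveys of the
underlying theorems of the alternative, and \cite{WSN} for their
nonhomogeneous quadratic versions.

This paper measures how far these results extend beyond degree two.
We keep the constraint and change only the objective:
\begin{equation}\label{P4}
\begin{array}{rl}
{\rm (P_4)}:~~\inf & F(x)\\
{\rm s.t.} & G(x)=x^TBx-2c^Tx-\mu\le0,
\end{array}
\end{equation}
where $F$ is a quartic polynomial on $\R^n$, $B$ is real symmetric,
$c\in\R^n$ and $\mu\in\R$. Our instances will satisfy two regularity
conditions.
\\[5pt]
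\textbf{Primal Slater Condition}: $G$ takes a negative value.
\\[5pt]
\textbf{Growth Condition}: The homogeneous part of $F$ of degree four
is positive definite.
\\[5pt]
Constant multipliers are too weak for ${\rm (P_4)}$. The usual remedy
is to let the multiplier depend on $x$; see, e.g.,
\cite{KKW,Lasserre}. We allow $\sigma(x)=b(x)/a(x)$, with $a$ and $b$
nonnegative polynomials. Clearing the denominator gives the dual of
degree $k$:
\begin{equation}\label{Dk}
\begin{array}{rl}
({\rm D}_k):~~\sup & \lambda\\
{\rm s.t.} & a\,(F-\lambda)+b\,G\ge0\ \hbox{ on }\R^n,\\
 & a\ge0,\ b\ge0\ \hbox{ on }\R^n,\quad a\not\equiv0,\\
 & \deg a\le k,\quad \deg b\le k.
\end{array}
\end{equation}
Thus $({\rm D}_0)$ is the ordinary Lagrange dual. We write $v(\cdot)$
for optimal values. Under the two conditions above, $v({\rm D}_k)$
increases to $v({\rm P_4})$. If the constraint is an equality, a
multiplier of degree two already closes the gap in every dimension.
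One might therefore expect some fixed $k$ to suffice for the
inequality as well. Our main result, Theorem \ref{thm:main}, shows
that none does:
\\[5pt]
{\it Let $k\ge1$, let $n\ge10^4k$, and let $B$ be any real symmetric
$n\times n$ matrix. Some instance of ${\rm (P_4)}$ with this $B$
satisfies the primal Slater and growth conditions and has
$v({\rm P_4})\ge1$ but $v({\rm D}_k)\le-1$.}
\\[5pt]
The choice $B=I$ gives a trust region constraint, and $B=0$ gives a
single linear inequality.

The closest earlier results known to us are of two kinds. Jukic
\cite{Jukic} showed that the S-lemma fails for a ternary quartic and
a ternary quadratic form when $a=1$ and $b$ is a nonnegative
quadratic form. There the dimension is fixed and no denominator is
allowed. On the other hand, degree lower bounds linear in $n$ are
known for sum-of-squares certificates, by Grigoriev \cite{Grigoriev}
and, with denominators, by Blekherman, Gouveia and Pfeiffer
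\cite{BGP}. Those bounds do not apply to $({\rm D}_k)$, which accepts
every nonnegative polynomial at no cost. Our theorem says that even
if all unconstrained problems are solved exactly, moving one
inequality into the objective can require degree $\Omega(n)$.

Two ingredients of the proof are borrowed. One is a discrete version
of the fan argument of real algebraic geometry \cite{ABR}. The other
is Sherstov's encoding of an integer by bits that reveal little to
polynomials of low degree \cite{Sherstov13,Sherstov21}. The new step
joins them by three quadratic equations in five integers, which
exclude a quadrant of the plane through a congruence modulo $3$.

Section \ref{sec:easy} disposes of two easy variants of
${\rm (P_4)}$. Section \ref{sec:pencil} finds the exact multiplier
degree in the Finsler--Calabi theorem for forms of any even degree.
Section \ref{sec:main}, which can be read independently, proves the
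lower bound. Section \ref{sec:examples} derives bounded problems
whose duals are infeasible, and Section \ref{sec:conclusions}
concludes.

\section{${\rm (P_4)}$ with Unrestricted Degree or with an Equality}
\label{sec:easy}

The following standard penalty arguments fix the setting for the
lower bound.

\begin{prop}\label{prop:easy}
Suppose $F$ satisfies the growth condition.
\begin{itemize}
\item[(a)] Under the primal Slater condition,
$v({\rm D}_k)\le v({\rm P_4})$ for all $k$, and
$v({\rm D}_k)\to v({\rm P_4})$ as $k\to\infty$.
\item[(b)] If $\lambda<\inf\{F(x)\mid G(x)=0\}$, then
$F-\lambda+bG\ge0$ on $\R^n$ for some polynomial $b$ of degree at
most two.
\end{itemize}
\end{prop}

\begin{proof}
(a) A local minimizer of a quadratic function is global. So the
Slater condition makes $\{G\le0\}$ the closure of $\{G<0\}$. If
$(\lambda,a,b)$ is dual feasible, then $F\ge\lambda$ on the dense
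subset $\{G<0,\ a>0\}$, and weak duality follows.

Now let $\lambda<v({\rm P_4})$. By the growth condition, there is
$\eta>0$ with $F-\lambda\ge\eta|G|$ on $\{G\le0\}$. On the compact
set $\{F\le\lambda\}$ we have $0<G<2C$ for some $C>0$. Put
\[
\sigma_j=\eta\left(\frac{2C^2}{C^2+(G-C)^2}\right)^j .
\]
Then $\sigma_j\le\eta$ on $\{G\le0\}$, and $\sigma_jG\to\infty$
uniformly on $\{F\le\lambda\}$. At all other points $F-\lambda$ and
$G$ are positive. Hence $F-\lambda+\sigma_jG\ge0$ on $\R^n$ for large
$j$.

(b) The function $G$ has no zero on the compact set
$\{F\le\lambda\}$. Take $b=jG$ with $j$ large.
\end{proof}

\section{New Results on Pencils of Forms}\label{sec:pencil}

We first recall the quadratic theorem and then determine its
extension to higher degree. For a real form $f$ on $\R^n$, define
\[
Q(f):=\{v\mid f(v)=0\},\qquad
N(f):=\{v\mid f(x+tv)=f(x)\ \ \forall x\in\R^n,\ t\in\R\}.
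\]
If $f=x^TAx$, then $N(f)$ is the null space of $A$.

\begin{thm}[\cite{Finsler,Calabi}]\label{thm:FC}
If $n\ge3$ and $f,g$ are quadratic forms with
$Q(f)\cap Q(g)=\{0\}$, then $af+bg$ is positive definite for some
$a,b\in\R$.
\end{thm}

Let $d\ge2$ be even. Denote by $e(n,d)$ the least $e$ with the
following property: whenever $f,g$ are forms of degree $d$ on $\R^n$
with $Q(f)\cap Q(g)=\{0\}$, there are forms $a,b$ of degree $e$ such
that $af+bg$ is positive definite. Such a degree must be even, and it
can be raised by two on multiplying by $\|x\|^2$. The choice
$(a,b)=(f,g)$ gives $e(n,d)\le d$. Theorem \ref{thm:FC} says that two
degrees can be saved when $d=2$ and $n\ge3$.

\begin{thm}\label{thm:exact}
For $n\ge2$ and even $d\ge2$,
\[
e(n,d)=\left\{\begin{array}{ll}
d-2,&\hbox{if } n=3,\hbox{ or if } d=2\hbox{ and }n\ge3;\\
d,&\hbox{otherwise.}
\end{array}\right.
\]
\end{thm}

The main point is the upper bound for $n=3$. Its proof studies a
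separating functional on a complete intersection, in the spirit of
\cite{Blekherman}.

\begin{lem}\label{lem:ternary}
$e(3,d)\le d-2$.
\end{lem}

\begin{proof}
Let $f,g$ be ternary forms of degree $d$ with
$Q(f)\cap Q(g)=\{0\}$. Suppose they have a nonconstant real common
factor $p$. Then $p$ has no zero on the sphere, so its degree is even
and we may assume that it is positive definite. The multipliers $f/p$
and $g/p$ have degree at most $d-2$ and give $(f^2+g^2)/p$.

Otherwise $f$ and $g$ have finitely many common complex projective
zeros. Choose real coordinates so that none lies on $x_3=0$, and set
$x_3=1$. Now $f,g\in\R[x_1,x_2]$, and their parts $f_d,g_d$ of degree
$d$ are coprime.

Assume that no multipliers of degree $d-2$ work. Separating the
subspace of combinations from the open cone of positive definite
forms gives a nonzero linear functional $L$ on the polynomials of
degree at most $2d-2$ such that
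\begin{equation}\label{L}
L(af+bg)=0\ \ (\deg a,\deg b\le d-2),\qquad
L(u^2)\ge0\ \ (\deg u\le d-1).
\end{equation}

Let $\mathcal A=\R[x_1,x_2]/(f,g)$. Every element of degree $j$ of
the ideal $(f,g)$ equals $af+bg$ with $\deg a,\deg b\le j-d$. Indeed,
if the top terms of a representation cancel, then by coprimality the
top part of $(a,b)$ is a multiple of $(g_d,-f_d)$. Subtracting the
same multiple of $(g,-f)$ lowers the degree. The graded algebra
associated with $\mathcal A$ is therefore $\R[x_1,x_2]/(f_d,g_d)$.
Its piece of degree $j$ has dimension
\begin{equation}\label{hilbert}
\min\{j+1,\ 2d-1-j\}\quad(0\le j\le 2d-2),\qquad 0\quad(j>2d-2).
\end{equation}
It follows that $L$ induces a nonzero functional on $\mathcal A$.

Let $J=\{u\in\mathcal A\mid L(u\mathcal A)=0\}$ and
$\mathcal B=\mathcal A/J$. Then $\mathcal B\ne0$, and
$u\mapsto L(u^2)$ is a nondegenerate quadratic form on $\mathcal B$.
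Since $f$ and $g$ have no common real zero, every residue field of
$\mathcal B$ is $\mathbb C$. So some $\iota_0\in\mathcal B$ satisfies
$\iota_0^2=-(1+\nu)$ with $\nu$ nilpotent, and
$\iota=\iota_0(1+\nu)^{-1/2}$ satisfies $\iota^2=-1$. Multiplication
by $\iota$ reverses the sign of the form, which thus has equally many
positive and negative squares.

Let $\mathcal B_j$ be the image in $\mathcal B$ of the polynomials of
degree at most $j$, with $\mathcal B_{-1}=0$. By (\ref{L}), the form
is nonnegative on $\mathcal B_{d-1}$. Hence
\begin{equation}\label{half}
\dim\mathcal B_{d-1}\le\tfrac12\dim\mathcal B .
\end{equation}

We show that (\ref{half}) is false. Let $I\supseteq(f_d,g_d)$ be the
ideal of leading forms of the polynomials that vanish in
$\mathcal B$, and put
\[
h_j=\dim\mathcal B_j-\dim\mathcal B_{j-1}=j+1-\dim I_j .
\]
If $I_j\neq0$, then $\dim I_{j+1}>\dim I_j$. To see this, take a
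nonzero $u\in I_j$ divisible by the lowest possible power of $x_1$,
and note that $x_2u\notin x_1I_j$. So $h_j$ is nonincreasing from the
first $j$ with $I_j\ne0$. We deduce that
\[
h_{2d-2-i}\le h_i\qquad(0\le i\le d-2).
\]
This follows from monotonicity if $I_i\ne0$, and from (\ref{hilbert})
and $h_i=i+1$ if $I_i=0$.

If $h_{d-1}>0$, summation gives
$\sum_{j\ge d}h_j<\sum_{j\le d-1}h_j$. If $h_{d-1}=0$, all later
$h_j$ vanish, and the same strict inequality holds because $h_0=1$.
This contradicts (\ref{half}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
In view of Theorem \ref{thm:FC} and Lemma \ref{lem:ternary}, only the
lower bounds remain. In each case below, suppose that $a,b$ have
degree $e$ and that $af+bg$ is positive definite.

In the first two cases we restrict to the half circle
$x_1=\cos\varphi$, $x_2=\sin\varphi$, $0\le\varphi\le\pi$, with the
remaining coordinate, if any, equal to zero. There $f+ig$ and $a+ib$
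have continuous arguments $\theta$ and $\psi$ with
$|\theta-\psi|<\pi/2$. The binary form $a+ib$ is a constant times a
product of $e$ complex linear forms without real zeros. The argument
of each factor is monotone and changes by $\pi$. So the total
variation of $\psi$ is at most $e\pi$.

\begin{itemize}
\item Case (a): $n=2$. Take $f+ig=(x_1+ix_2)^d$. Then $\theta$
changes by $d\pi$, so $e>d-1$.

\item Case (b): $n=3$. Take
$f+ig=\big(\varepsilon\|x\|^2+i(x_1^2-x_2^2)\big)^{d/2}$ with
$\varepsilon>0$. At $\varphi=0,\pi/2,\pi$, the values of $\theta$ are
$\theta_0,-\theta_0,\theta_0$, where
$\theta_0=\frac d2\arctan(1/\varepsilon)$. Thus
$e\pi>4\theta_0-2\pi$. For small $\varepsilon$ we have
$4\theta_0>(d-1)\pi$, so $e>d-3$.

\item Case (c): $n\ge4$ and $d=2m\ge4$. Take
\begin{align*}
f&=\prod_{r=1}^m(x_1-rx_4)^2+\prod_{r=1}^m(x_2-rx_4)^2
+(x_3^2-x_4^2)^2\|x\|^{d-4}+\sum_{r=5}^nx_r^d,\\
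g&=x_3x_4\prod_{r=1}^{m-1}\big(2x_1-(2r+1)x_4\big)
\big(2x_2-(2r+1)x_4\big).
\end{align*}
The zeros of $f$ are the multiples of the points
$p_{ij\eta}=(i,j,\eta,1,0,\ldots,0)$, where $1\le i,j\le m$ are
integers and $\eta=\pm1$. The sign of $g(p_{ij\eta})$ is
$\eta(-1)^{i+j}$. Hence $Q(f)\cap Q(g)=\{0\}$, and $b(p_{ij\eta})$
must have this same sign. It follows that
\[
\sum_{i,j,\eta}\eta(-1)^{i+j}\binom{m-1}{i-1}\binom{m-1}{j-1}
b(p_{ij\eta})>0 .
\]
The sum is a mixed finite difference of total order $2(m-1)+1=d-1$,
so it vanishes if $e\le d-2$. As $e$ is even, $e\ge d$. \qedhere
\end{itemize}
\end{proof}

For quadratic forms, \cite[Theorem 4 and Corollary 1]{HLS} exclude
only codimension two. In higher degree, every codimension above three
has to be excluded as well.

\begin{cor}
Fix an even $d\ge4$ and $1\le r\le n$. Consider the pairs of forms of
degree $d$ for which $Q(f)\cap Q(g)=N(f)\cap N(g)$ and this subspace
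has codimension $r$. All such pairs have multipliers $a,b$ of degree
$d-2$ with $af+bg>0$ off the subspace if and only if $r\in\{1,3\}$.
\end{cor}

\begin{proof}
Both forms depend only on the component of $x$ in a complement of the
subspace. Multipliers can be restricted to that complement, or
extended from it by projection. For $r\ge2$, apply Theorem
\ref{thm:exact} in $r$ variables. For $r=1$, one of $\pm f,\pm g$ is
already positive off the subspace.
\end{proof}

\begin{rem}\label{rem:finsler}
Finsler's lemma assumes $f>0$ on $Q(g)\setminus\{0\}$ and asks in
addition for $a$ to be positive definite. Degree $d$ still suffices,
since $\|x\|^df+\kappa g^2$ is positive definite for large $\kappa$.
The pair in Case (c) satisfies this assumption. So $d$ is also the
exact worst-case degree for Finsler's lemma when $n\ge4$ and $d\ge4$.
\end{rem}

\section{Bounding the Multiplier Degree via Sign Patterns}
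\label{sec:main}

We now require both multipliers to be nonnegative. Fix $k\ge1$, put
$K=44k$, and define
\[
T=\big\{(s,t)\ \big|\ |s|,|t|\in\{1,7,7^2,\ldots,7^K\},\ \ s>0
\hbox{ or }t>0\big\}.
\]
We first show that multipliers of degree $k$ cannot certify
$\max\{s,t\}>0$ on $T$. We then realize $T$ as an affine image of the
zero set of a quartic, in such a way that the additional variables do
not help the multipliers.

The first lemma rests on the fact behind the fan criterion
\cite{ABR}: a monomial that is positive in three quadrants is
positive in the fourth. We apply it at a scale where one term
outweighs all the others, which is the lopsidedness of
\cite{Purbhoo}.

\begin{lem}\label{lem:fan}
There are no Laurent polynomials $\bar a(s,t)$, $\bar b(s,t)$ with
exponents in $[-k,k]^2$ such that $\bar a$, $\bar b$ and
$s\bar a+t\bar b$ are all positive on $T$.
\end{lem}

\begin{proof}
Let $p=\sum_\alpha p_\alpha s^{\alpha_1}t^{\alpha_2}$ be a nonzero
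Laurent polynomial whose exponents lie in a square of side $W$. For
$w\in\R^2$, put $\tau_\alpha(w)=|p_\alpha|7^{\alpha\cdot w}$. Let
$\alpha(w)$ be the lexicographically largest exponent maximizing
$\tau_\alpha(w)$.

Suppose $w_1<w_1'$ and $w_2=w_2'$. Multiplying the two maximality
inequalities gives $\alpha_1(w)\le\alpha_1(w')$. If equality holds,
the ratio of the two terms is the same at $w$ and at $w'$. Both terms
are then maximal at both points, so $\alpha(w)=\alpha(w')$.
Consequently $\alpha(\cdot)$ changes at most $W$ times along a
horizontal line. The same holds along a vertical line.

Let $m=22k$, and divide $[0,K]^2$ into $m^2$ squares of side two.
Call a square \emph{good for $p$} if $\alpha(\cdot)$ takes the same
value at its four corners. In any other square, the values differ at
the ends of the bottom, top or left edge. Thus at most $3mW$ squares
are not good.

Consider a good square with center $w$ and common exponent
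$\alpha^*$. Given $\alpha$, choose $\epsilon\in\{\pm1\}^2$ with
$(\alpha-\alpha^*)\cdot\epsilon=\|\alpha-\alpha^*\|_1$. Maximality at
the corner $w+\epsilon$ gives
\[
\tau_\alpha(w)\le7^{-\|\alpha-\alpha^*\|_1}\,\tau_{\alpha^*}(w).
\]
Moreover,
\[
\sum_{\gamma\in\mathbb Z^2\setminus\{0\}}7^{-\|\gamma\|_1}
=\Big(\frac43\Big)^2-1=\frac79<1 .
\]
Hence $p$ has the sign of its $\alpha^*$-term at each of the four
points $(\pm7^{w_1},\pm7^{w_2})$. The product of these four signs is
$+1$, and three of the points belong to $T$. If $p>0$ on $T$, it
follows that $p(-7^{w_1},-7^{w_2})>0$.

Now suppose that $\bar a$, $\bar b$ and $s\bar a+t\bar b$ are
positive on $T$. For them we may take $W=2k$, $2k$ and $2k+1$. Since
$3m(6k+1)<m^2$, some square is good for all three. All three are then
positive at one point with $s<0$ and $t<0$, which is impossible.
\end{proof}

The next lemma adapts a construction of Sherstov
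\cite{Sherstov13,Sherstov21}, and its last step is the symmetrization
of Minsky and Papert \cite{MP}. We include a proof of the version
needed here.

\begin{lem}\label{lem:code}
Let $R,N$ be positive integers and $M=2R+1$. Suppose $N\ge64k$ and
$3M\le2^{N/4}$. There exist an affine function $\ell$ on $\R^{2N}$
with integer coefficients and, for each integer $w\in[-R,R]$, a
probability measure $\pi_w$ on
$\{u\in\{0,1\}^{2N}\mid\ell(u)=w\}$ with the following property. For
every polynomial $p$ of degree $j\le k$, the function
$w\mapsto\int p\,d\pi_w$ agrees with a polynomial of degree at most
$j$.
\end{lem}

\begin{proof}
For $S\subseteq\{1,\ldots,N\}$ and $x\in\{0,1\}^N$, write
$\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. Let $D$ be the number of sets
with $|S|\le k$. The binary entropy of $1/64$ is less than $1/8$, so
$D\le2^{N/8}$. Therefore
\begin{equation}\label{size}
3MD^2\le2^{N/2}.
\end{equation}

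\emph{Step 1: choice of weights.}
Choose $z_0,\ldots,z_N$ independently and uniformly from
$\{0,\ldots,M-1\}$, and put $z(x)=z_0+\sum_{i=1}^Nz_ix_i$. For
$0\le r<M$, let
\[
X_r=\{x\in\{0,1\}^N\mid z(x)\equiv r\!\!\pmod M\},\qquad
\Delta(r,S)=\sum_{x\in X_r}\chi_S(x)-\frac{2^N}{M}\,
\delta_{S,\emptyset}.
\]
The residues $z(x)$ are uniform and pairwise independent, because two
distinct points differ by $\pm1$ in some coordinate. So $\Delta(r,S)$
has mean zero and variance at most $2^N/M$. There are at most $D^2$
sets with $|S|\le2k$. The sum of $\Delta(r,S)^2$ over these sets and
all $r$ thus has mean at most $D^22^N$. We fix weights for which
\begin{equation}\label{disc}
|\Delta(r,S)|\le D\,2^{N/2}\qquad(0\le r<M,\ |S|\le2k).
\end{equation}

\emph{Step 2: matching moments.}
Fix $r$, and consider the $D\times D$ matrix
\[
\Gamma_{S,S'}=\frac M{2^N}\sum_{x\in X_r}\chi_S(x)\chi_{S'}(x)
\qquad(|S|,|S'|\le k).
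\]
By (\ref{size}) and (\ref{disc}), each entry of $\Gamma-I$ has
absolute value at most $1/(3D)$. So $\Gamma-I$ has $\ell_1$ operator
norm at most $1/3$. Let $e_\emptyset$ be the unit vector indexed by
the empty set. By the Neumann series,
$\gamma=\Gamma^{-1}e_\emptyset$ exists and satisfies
$\|\gamma-e_\emptyset\|_1\le1/2$. Hence
\[
\nu_r(x)=\frac M{2^N}\sum_{|S|\le k}\gamma_S\chi_S(x)
\]
is positive on $X_r$, and
$\sum_{x\in X_r}\nu_r(x)\chi_S(x)=\delta_{S,\emptyset}$ for
$|S|\le k$. Thus $\nu_r$ is a probability measure on $X_r$ whose
moments up to degree $k$ are those of the uniform measure on
$\{0,1\}^N$.

\emph{Step 3: from residues to integers.}
For $(x,y)\in\R^N\times\R^N$, set
\[
\ell(x,y)=z(x)-M\sum_{i=1}^Ny_i-R .
\]
To define $\pi_w$, first draw $x$ from $\nu_{w+R}$. The number
$q=(z(x)-w-R)/M$ equals $\lfloor z(x)/M\rfloor$, so it is an integer
in $[0,N]$. Then draw $y$ uniformly from the binary vectors with $q$
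ones. This gives $\ell(x,y)=w$.

It suffices to check the assertion for a multilinear monomial
$\prod_{i\in S}x_i\prod_{i\in S'}y_i$ of degree $j\le k$. Its
conditional mean given $x$ is
\[
\prod_{i\in S}x_i\ \prod_{i=0}^{|S'|-1}\frac{q-i}{N-i},
\]
a polynomial of degree at most $j$ in $(x,w)$. By Step 2, we may
average it over uniform $x$ instead of over $\nu_{w+R}$. The result
is a polynomial of degree at most $j$ in $w$.
\end{proof}

\begin{thm}\label{thm:main}
Let $k\ge1$, let $n\ge10^4k$, and let $B$ be a real symmetric
$n\times n$ matrix. There is an instance of ${\rm (P_4)}$ with this
$B$ such that
\begin{itemize}
\item[(a)] the primal Slater and growth conditions hold, and
$v({\rm P_4})\ge1$;
\item[(b)] if $\lambda>-1$, and $a,b$ are nonnegative polynomials of
degree at most $k$ with $a(F-\lambda)+bG\ge0$ on $\R^n$, then
$a=b=0$.
\end{itemize}
In particular, $v({\rm D}_k)\le-1$. If $B$ is diagonal with integer
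entries, then $F$ and $G$ can be chosen with integer coefficients.
\end{thm}

\begin{proof}
After an orthogonal change of variables, we may assume that
$B={\rm diag}(\beta_1,\ldots,\beta_n)$. Apply Lemma \ref{lem:code}
with
\[
N=1000k,\qquad M=49^K=7^{88k},\qquad R=(M-1)/2 .
\]
Its hypotheses hold because $7^{88}<2^{248}$, which gives
$3M\le2^{250k}$. Choose five disjoint blocks of $2N$ coordinates in
$\R^n$. Let $\ell_1,\ldots,\ell_5$ be the copies of $\ell$ on these
blocks. Define
\begin{align*}
P(x)={}&\sum_{i=1}^n(x_i^2-x_i)^2+(\ell_1\ell_2-7^K)^2
+(\ell_3\ell_4-7^K)^2\\
&+\big((\ell_1-1)(\ell_3-1)-3\ell_5\big)^2,\\
F(x)={}&3\ell_1(x)-1+\kappa P(x),\\
G(x)={}&3\ell_3(x)-1+\sum_{i=1}^n\beta_i(x_i^2-x_i),
\end{align*}
where the positive integer $\kappa$ is chosen below. The quartic part
of $P$ is at least $\sum_ix_i^4$, so the growth condition holds. Let
$Y\subseteq\{0,1\}^n$ be the zero set of $P$. On $Y$ we have
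$F=3\ell_1-1$ and $G=3\ell_3-1$.

\emph{The map $(\ell_1,\ell_3)$ sends $Y$ onto $T$.}
At a point of $Y$, all five $\ell_j$ are integers, and $\ell_1$ and
$\ell_3$ divide $7^K$. A negative divisor of $7^K$ is congruent to
$-1$ modulo $3$. If both were negative, we would have
$(\ell_1-1)(\ell_3-1)\equiv1\pmod3$. This product equals $3\ell_5$,
so in fact $(\ell_1,\ell_3)\in T$.

Conversely, let $(s,t)\in T$, and put
\begin{equation}\label{five}
(w_1,\ldots,w_5)=\Big(s,\ \frac{7^K}s,\ t,\ \frac{7^K}t,\
\frac{(s-1)(t-1)}3\Big).
\end{equation}
One of $s,t$ is positive and hence congruent to $1$ modulo $3$. So
these are five integers, of absolute value at most
$(7^K+1)^2/3\le R$. Draw the five blocks independently from
$\pi_{w_1},\ldots,\pi_{w_5}$, and set all other coordinates to zero.
This defines a probability measure $\Pi_{s,t}$ on
$\{x\in Y\mid\ell_1(x)=s,\ \ell_3(x)=t\}$.

\emph{Proof of (a).}
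At a point of $Y$ over $(1,-1)$ we have $G=-4$, so the Slater
condition holds. At every feasible point of $Y$ we have $\ell_3<0$,
and therefore $\ell_1\ge1$. The closed set
\[
Z=\{x\mid G(x)\le0,\ 3\ell_1(x)-1\le1\}
\]
is thus disjoint from $Y$. Since $P$ grows quartically,
$P(x)\ge\delta(1+\|x\|)$ on $Z$ for some $\delta>0$. As $\ell_1$ is
affine, we can choose $\kappa$ so that $F\ge1$ on $Z$. At all other
feasible points, $F\ge3\ell_1-1>1$.

\emph{Proof of (b).}
Suppose $a$ and $b$ are not both zero. Each of $F-\lambda$ and $G$ is
negative on an open set, as one sees at points of $Y$ over $(-1,1)$
and $(1,-1)$. If one multiplier were zero, the other would vanish on
an open set. So both are nonzero.

The product $\prod_{x\in Y}a(x+\xi)b(x+\xi)$ is then a nonzero
polynomial in $\xi$. Also, $F-\lambda<3\ell_1$ and $G<3\ell_3$ on the
finite set $Y$. We can therefore choose a small $\xi$ such that, for
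all $x\in Y$,
\[
a(x+\xi)>0,\quad b(x+\xi)>0,\quad
F(x+\xi)-\lambda<3\ell_1(x),\quad G(x+\xi)<3\ell_3(x).
\]
Evaluating $a(F-\lambda)+bG\ge0$ at $x+\xi$ gives
\begin{equation}\label{strict}
a(x+\xi)\,\ell_1(x)+b(x+\xi)\,\ell_3(x)>0\qquad(x\in Y).
\end{equation}
For $(s,t)\in T$, define
\[
\bar a(s,t)=\int a(x+\xi)\,d\Pi_{s,t}(x),\qquad
\bar b(s,t)=\int b(x+\xi)\,d\Pi_{s,t}(x).
\]
Both are positive on $T$, and (\ref{strict}) gives
$s\bar a+t\bar b>0$ on $T$.

Expand the integrands into monomials in $x$. By the independence of
the blocks and Lemma \ref{lem:code}, $\bar a$ and $\bar b$ agree with
polynomials of total degree at most $k$ in $w_1,\ldots,w_5$. By
(\ref{five}), each $w_j$ is a Laurent polynomial in $(s,t)$ with
exponents in $[-1,1]^2$. Hence $\bar a$ and $\bar b$ agree on $T$
with Laurent polynomials having exponents in $[-k,k]^2$. This
contradicts Lemma \ref{lem:fan}.
\end{proof}

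\begin{rem}\label{rem:hilbert}
For $B=0$, a superlinear version of Theorem \ref{thm:main} would give
a superlinear lower bound on denominators in Hilbert's 17th problem
for polynomials of degree at most eight.

To see this, choose affine coordinates with $G=-x_1$. Then
$F(y^2,x_2,\ldots,x_n)$ is nonnegative. Suppose it becomes a sum of
squares after multiplication by a nonzero sum of squares of degree
$E$. Averaging over $y\mapsto-y$ and writing $x_1=y^2$ gives
\[
(p_0+x_1p_1)F=q_0+x_1q_1
\]
with sums of squares $p_i,q_i$. Put $a=(p_0+x_1p_1)^2\not\equiv0$ and
$b=p_0q_1+p_1q_0$. Then $aF+bG=p_0q_0+x_1^2p_1q_1\ge0$, and both
multipliers have degree at most $2E+8$. Thus $2E+8>k$.
\end{rem}

\section{Bounded Problems without a Feasible Dual}\label{sec:examples}

Homogenization turns the finite gap into an infinite one. Take $F$ and
$G$ from Theorem \ref{thm:main}, and define forms on $\R^{n+1}$ by
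\[
f(x_0,x)=x_0^4F(x/x_0),\qquad g(x_0,x)=x_0^2G(x/x_0).
\]
Then $f>0$ at every nonzero point with $g\le0$. This follows from
$v({\rm P_4})\ge1$ if $x_0\ne0$, and from the growth condition on $F$
if $x_0=0$.

\begin{exam}\label{ex:infeasible}
The problem $\inf\{f\mid g\le0\}$ satisfies the primal Slater
condition. Its value is zero, and the origin is its only minimizer.
Nevertheless, its dual $({\rm D}_k)$ is infeasible.

Indeed, suppose $(\lambda,a,b)$ were feasible, and let
$r=\max\{\deg a+4,\deg b+2\}$. Let $a'$ and $b'$ be the homogeneous
parts of $a$ and $b$ of degrees $r-4$ and $r-2$. They are not both
zero. Letting the argument tend to infinity along rays shows that
$a'$, $b'$ and $a'f+b'g$ are nonnegative. Setting $x_0=1$ contradicts
Theorem \ref{thm:main}(b) with $\lambda=0$.

So the boundedness test of \cite[Theorem 5]{HLS} cannot be extended
to quartic objectives by rational multipliers of degree $o(n)$.
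\end{exam}

\begin{exam}
Let $k\ge2$ and $\tilde g=(x_0^2+\|x\|^2)\,g$. The quartic forms $f$
and $\tilde g$ satisfy $\max\{f,\tilde g\}>0$ away from the origin.
For two quadratic forms with this property, Yuan's lemma \cite{Yuan}
gives a nonnegative convex combination. Here, by Theorem
\ref{thm:main}(b), the only nonnegative $a,b$ of degree at most $k-2$
with $af+b\tilde g\ge0$ are $a=b=0$.

By Remark \ref{rem:finsler}, the same pair has a positive definite
combination with multipliers of degree four and with $a$ positive
definite. The growth in degree is therefore caused by the sign
condition on the second multiplier.
\end{exam}

\section{Conclusions}\label{sec:conclusions}

For quadratic forms in at least three variables, the theorems of
Finsler and Calabi, Yuan's lemma and the S-lemma all use constant
multipliers. In degree four they separate. The first two hold with
multipliers of degree four in every dimension, and this is exact for
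$n\ge4$. The last two can require degree linear in $n$, and so can
Lagrange duality for a quartic objective over a ball or a half-space.

We have not optimized the constant $10^4$, and we prove no matching
upper bound for $({\rm D}_k)$. Remark \ref{rem:hilbert} indicates
what a larger lower bound over a half-space would entail. The case of
a cubic objective is not settled here.

\end{document}
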